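# A short proof of the iteration bound for the corrector–predictor interior-point method based on $\psi(t)=t-\sqrt t$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the complexity theorem of Darvay, Illés, Kheirfam and Rigó for their feasible corrector–predictor interior-point algorithm for linear optimization. The algorithm and its parameters $\tau=\frac14$ and $\theta=\frac1{5\sqrt n}$ are unchanged. The starting point is strictly feasible, has proximity at most $\tau$, and its scaled complementarity products lie in the domain $(\frac14,\infty)$ of $\psi(t)=t-\sqrt t$. We show that the iterates remain strictly feasible and that the duality gap is reduced to $\epsilon<(x^0)^Ts^0$ within $\big\lceil\frac52\sqrt n\log\frac{17(x^0)^Ts^0}{16\epsilon}\big\rceil$ iterations. One elementary lemma covers both steps of an iteration, and the errors of the two steps are simply added.

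**Keywords** Linear optimization · Corrector–predictor methods · Algebraic equivalent transformation · Polynomial complexity

**Mathematics Subject Classification** 90C05 · 90C51

## 1 Introduction

Interior-point algorithms (IPAs) have been a central subject in linear optimization (LO) since the work of Karmarkar (1984). The books of Roos et al. (1997) and Wright (1997) cover the classical theory. An important family of IPAs alternates between predictor steps, which reduce the duality gap, and corrector steps, which restore centrality. The method of Mizuno et al. (1993) needs one step of each kind per iteration.

Darvay (2003) obtained new search directions by an algebraic equivalent transformation (AET), in which a function $\psi$ is applied to the centering equation before it is linearized. He worked with $\psi(t)=\sqrt t$. Darvay et al. (2016) analysed a full-Newton step method for $\psi(t)=t-\sqrt t$. Darvay et al. (2020a) built a corrector–predictor (CP) IPA on this direction and proved that it needs $O\big(\sqrt n\log\frac{5(x^0)^Ts^0}{4\epsilon}\big)$ iterations. That theorem is the subject of this paper.

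Later work has widened the setting. Darvay et al. (2020b) carried the CP method over to $P_*(\kappa)$-linear complementarity problems. For these problems, Illés et al. (2024) treated a whole class of AET functions in feasible short-step methods, and Lee and Yun (2027) did so in infeasible methods. We are not aware of an earlier simplification of the original proof.

The original proof consists of nine lemmas, five of which are quoted from other sources. It bounds the proximity measure $\delta$ after the corrector step by a quadratic convergence result. It then converts this bound into lower and upper bounds on the components of the scaled iterate, and uses those to study the predictor step. The outcome is an inequality between nested auxiliary functions, which has to be checked for the chosen parameters.

Our observation is that $\delta$ need not be estimated at the intermediate point at all. The error of the predictor step is controlled by the duality gap, and orthogonality gives the gap after the corrector step exactly. We can therefore add the errors of the two steps in the classical measure $\|xs/\mu-e\|$ and return to $\delta$ once, at the end of the iteration. This removes the quadratic convergence lemma, the componentwise bounds in terms of $\delta$, and the auxiliary functions. The main numerical condition becomes $\frac3{16}+\frac{17}{120}<\frac13$. Strict feasibility follows from the same estimates, without a continuity argument.

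The individual ingredients are known. Describing a Newton step by its target goes back to target-following methods (Jansen et al. 1996), and the measure $\|xs/\mu-e\|$ is the one used by Mizuno et al. (1993). The sign argument in Lemma 1 appears in Mehlhorn and Saxena (2016), who also record Karrenbauer's estimate of the second-order term by the sum of its absolute values. The bound $3\delta^2$ in the proof of Lemma 3 and the factorization in the proof of Lemma 4 occur in (17)–(20) of Darvay et al. (2020a). A gap estimate for the corrector step is Lemma 5.4 of Darvay et al. (2016). Our contribution is to show that these elementary facts suffice. We prove all of them, so the argument depends on no cited result.

Section 2 fixes the notation and Sect. 3 states the algorithm. Section 4 analyses one iteration, and Sect. 5 deduces the iteration bound. Section 6 contains closing remarks.

## 2 Preliminaries

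Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We study the primal-dual pair

$$
(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.
$$

A triple $(x,y,s)$ is *strictly feasible* if it satisfies the equality constraints and $x,s>0$. Its duality gap is $x^Ts$. Products, quotients, roots and inequalities of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm.

For a strictly feasible triple and $\mu>0$, put $v=\sqrt{xs/\mu}$ and $\bar A=A\,\mathrm{diag}(x/v)$. Given $p\in\mathbb R^n$, consider the scaled Newton system

$$
\bar Ad_x=0,\qquad \bar A^T\frac{\Delta y}{\mu}+d_s=0,\qquad d_x+d_s=p. \tag{1}
$$

It has exactly one solution. Indeed, $d_x$ and $d_s$ are the orthogonal projections of $p$ onto the null space and the row space of $\bar A$, and $\Delta y$ is then determined because $\bar A$ has full row rank. In particular, $d_x^Td_s=0$.

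The *step with right-hand side $p$* leads from $(x,y,s)$ to

$$
x'=\frac xv(v+d_x),\qquad y'=y+\Delta y,\qquad s'=\frac sv(v+d_s). \tag{2}
$$

The first two equations of (1) give $Ax'=b$ and $A^Ty'+s'=c$.

The AET replaces the centering equation $xs=\mu e$ by $\psi(xs/\mu)=\psi(e)$. We take $\psi(t)=t-\sqrt t$ on the domain $D_\psi=(\frac14,\infty)$, as in Darvay et al. (2020a). The transformed equation is thus defined for $v>\frac12e$. Its linearization is (1) with right-hand side

$$
p_v=\frac{\psi(e)-\psi(v^2)}{v\,\psi'(v^2)}=\frac{2(v-v^2)}{2v-e}.
$$

The corresponding proximity measure and neighbourhood are

$$
\delta(x,s;\mu)=\frac{\|p_v\|}2=\left\|\frac{v-v^2}{2v-e}\right\|,
$$

$$
\mathcal N(\tau,\mu)=\left\{(x,y,s)\text{ strictly feasible}:\ v>\tfrac12e,\ \delta(x,s;\mu)\le\tau\right\}.
$$

## 3 Corrector–predictor algorithm

Figure 1 states the method of Darvay et al. (2020a) in this notation. They describe the predictor as a step of length $\theta$ along the solution of (1) for the right-hand side $-2v^+$. By linearity, this is the step with right-hand side $-2\theta v^+$.

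> **Input:** $\epsilon>0$; $\tau=\frac14$; $\theta=\frac1{5\sqrt n}$; a point $(x^0,y^0,s^0)\in\mathcal N(\tau,\mu^0)$, where $\mu^0=(x^0)^Ts^0/n$.
>
> Set $(x,y,s):=(x^0,y^0,s^0)$ and $\mu:=\mu^0$.
>
> **While** $x^Ts>\epsilon$ **do**
>
> 1. *Corrector.* From $(x,y,s)$, take the step with right-hand side $p_v$. Call the result $(x^+,y^+,s^+)$, and let $v^+=\sqrt{x^+s^+/\mu}$.
> 2. *Predictor.* From $(x^+,y^+,s^+)$, with the same $\mu$, take the step with right-hand side $-2\theta v^+$. Call the result $(x^p,y^p,s^p)$, and let $\mu^p=(1-2\theta)\mu$.
> 3. Set $(x,y,s):=(x^p,y^p,s^p)$ and $\mu:=\mu^p$.

**Fig. 1** The CP algorithm

## 4 Analysis of the algorithm

We begin with a lemma that applies to both steps. We call $u=v^2+vp$ the *target* of the step with right-hand side $p$.

**Lemma 1** *Let $(x,y,s)$ be strictly feasible, let $\mu>0$, and let $(x',y',s')$ result from the step with right-hand side $p$ and target $u$. Then*

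$$
\frac{x's'}\mu=u+z,\qquad\text{where}\quad e^Tz=0\quad\text{and}\quad\|z\|\le\tfrac12\|p\|^2 .
$$

*If $u>0$ and $x's'>0$, then $(x',y',s')$ is strictly feasible.*

*Proof* By (2), $x's'/\mu=(v+d_x)(v+d_s)=u+z$ with $z=d_xd_s$. Since $d_x^Td_s=0$, we have $e^Tz=0$ and

$$
\|z\|\le\sum_{i=1}^n|z_i|\le\tfrac12\left(\|d_x\|^2+\|d_s\|^2\right)=\tfrac12\|p\|^2 .
$$

If $u>0$ and $x's'>0$, then $v+d_x$ and $v+d_s$ have a positive product and a positive sum $2v+p=v+u/v$. Hence both are positive, and so are $x'$ and $s'$. $\square$

### 4.1 The predictor step

Besides strict feasibility, the predictor step needs only two properties of its starting point:

$$
\|(v^+)^2-e\|\le\frac3{16},\qquad \|v^+\|^2\le\frac{17}{16}\,n. \tag{3}
$$

**Lemma 2** *Let $\theta=\frac1{5\sqrt n}$, and let $(x^+,y^+,s^+)$ be strictly feasible and satisfy (3). Then $(x^p,y^p,s^p)$ is strictly feasible, and*

$$
\left\|\frac{x^ps^p}{\mu^p}-e\right\|<\frac13,\qquad (x^p)^Ts^p\le\frac{17}{16}\,n\mu^p. \tag{4}
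$$

*Proof* We have $1-2\theta\ge\frac35$. Apply Lemma 1 at $(x^+,y^+,s^+)$ with $p=-2\theta v^+$. The target is $u=(1-2\theta)(v^+)^2>0$, so

$$
\frac{x^ps^p}{\mu^p}=(v^+)^2+\frac z{1-2\theta},\qquad
\frac{\|z\|}{1-2\theta}\le\frac{2\theta^2\|v^+\|^2}{1-2\theta}\le\frac53\cdot\frac2{25}\cdot\frac{17}{16}=\frac{17}{120}. \tag{5}
$$

Therefore $\|x^ps^p/\mu^p-e\|\le\frac3{16}+\frac{17}{120}=\frac{79}{240}<\frac13$. In particular $x^ps^p>0$, and Lemma 1 gives strict feasibility. Summing the components of the identity in (5) yields $(x^p)^Ts^p=\mu^p\|v^+\|^2\le\frac{17}{16}n\mu^p$. $\square$

### 4.2 The corrector step

The corrector step supplies (3), because its target is close to $e$.

**Lemma 3** *If $(x,y,s)\in\mathcal N(\frac14,\mu)$, then $(x^+,y^+,s^+)$ is strictly feasible and satisfies (3).*

*Proof* Write $\delta=\delta(x,s;\mu)$. The target is

$$
u=v^2+vp_v=\frac{v^2}{2v-e}=e+a,\qquad\text{where}\quad a=\frac{(v-e)^2}{2v-e}\ge0 .
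$$

Thus $a\le ua=p_v^2/4$, which gives $\|a\|\le e^Ta\le\delta^2$. By Lemma 1,

$$
\frac{x^+s^+}\mu-e=a+z,\qquad e^Tz=0,\qquad\|z\|\le2\delta^2 .
$$

The vector $a+z$ has norm at most $3\delta^2\le\frac3{16}$. In particular $x^+s^+>0$, and Lemma 1 gives strict feasibility. Finally, $\|v^+\|^2=n+e^Ta\le n+\frac1{16}\le\frac{17}{16}n$. $\square$

### 4.3 Proximity and duality gap after a main iteration

It remains to pass from (4) back to $\delta$.

**Lemma 4** *Let $\theta=\frac1{5\sqrt n}$ and $(x,y,s)\in\mathcal N(\frac14,\mu)$. Then both steps produce strictly feasible points, $(x^p,y^p,s^p)\in\mathcal N(\frac14,\mu^p)$, and $(x^p)^Ts^p\le\frac{17}{16}n\mu^p$.*

*Proof* Lemmas 3 and 2 give strict feasibility and (4). Let $t$ be a component of $v^p=\sqrt{x^ps^p/\mu^p}$. By (4), $t^2>\frac23$, so $t>\frac45>\frac12$. Hence $2t+1-\frac1t>\frac85+1-\frac54>\frac43$, and

$$
\frac{|t-t^2|}{2t-1}=\frac{|1-t^2|}{2t+1-\frac1t}\le\frac34\,|1-t^2| .
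$$

Consequently $\delta(x^p,s^p;\mu^p)\le\frac34\|(v^p)^2-e\|<\frac14$. $\square$

## 5 Iteration bound

**Theorem 1** *Let $\tau=\frac14$, $\theta=\frac1{5\sqrt n}$ and $\epsilon>0$. Let $(x^0,y^0,s^0)$ be strictly feasible and $\mu^0=(x^0)^Ts^0/n$. Suppose that the components of $x^0s^0/\mu^0$ lie in $D_\psi=(\frac14,\infty)$ and that $\delta(x^0,s^0;\mu^0)\le\tau$. Then the algorithm of Fig. 1 is well defined and returns a strictly feasible triple with $x^Ts\le\epsilon$. It stops at once if $(x^0)^Ts^0\le\epsilon$, and otherwise after at most*

$$
\left\lceil\frac{5\sqrt n}2\,\log\frac{17\,(x^0)^Ts^0}{16\,\epsilon}\right\rceil
$$

*iterations.*

*Proof* By Lemma 4 and induction, every iteration is well defined, the $k$th iterate lies in $\mathcal N(\frac14,\mu^k)$ with $\mu^k=(1-2\theta)^k\mu^0$, and

$$
(x^k)^Ts^k\le\frac{17}{16}\,n\mu^k\le\frac{17}{16}\exp(-2\theta k)\,(x^0)^Ts^0 .
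$$

The right-hand side is at most $\epsilon$ as soon as $k\ge\frac1{2\theta}\log\frac{17(x^0)^Ts^0}{16\epsilon}$. $\square$

Since $\frac{17}{16}<\frac54$, this gives the bound $O\big(5\sqrt n\log\frac{5(x^0)^Ts^0}{4\epsilon}\big)$ of Theorem 1 in Darvay et al. (2020a).

**Remark** The domain condition does not weaken the original theorem. Darvay et al. (2020a) impose it through their definition of $D_\psi$ and use it in their analysis of the corrector step, although they do not repeat it in the input of the algorithm.

The condition cannot be dropped. Take $n=100$, $A=(1,0,\dots,0)$, $b=1$, $x^0=e$, $y^0=0$ and $c=s^0=(0.01,1.01,\dots,1.01)^T$. Then $\mu^0=1$ and $v_1=\frac1{10}$. The formula for $p_v$ gives $(p_v)_1=-\frac9{40}$ and $|(p_v)_i|\le2(v_i-1)\le\frac1{100}$ for $i>1$. Hence $\delta^2\le(\frac9{80})^2+\frac{99}{200^2}<\frac1{16}$. However, (1) forces $(d_x)_1=0$, so $x_1^+=1$ and $s_1^+=-\frac1{80}$, and $v^+$ is undefined.

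## 6 Conclusions and future research

The complexity theorem for the CP IPA based on $\psi(t)=t-\sqrt t$ follows, with its original parameters, from one estimate for a Newton step applied twice. Only the two bounds (3) pass from the corrector step to the predictor step. Since the algorithm is unchanged, we refer to Darvay et al. (2020a) for numerical results.

The function $\psi$ enters the analysis through two componentwise inequalities: $0\le u-e\le p_v^2/4$ in Lemma 3, and the comparison with $|1-t^2|$ in Lemma 4. Inequalities of this kind define the AET class of Illés et al. (2024). It would be worth examining whether the same argument shortens the analysis of CP methods for that class, for sufficient linear complementarity problems, and over symmetric cones.
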